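# A Short Proof of the Sample Complexity Bounds for Distributional Adversarial Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmadi, Bhandari, Blum, Dan and Jain introduced distributional adversarial loss, in which an adversary chooses one of $k$ noise distributions for each example. Their main result is that every class of finite VC-dimension is properly PAC-learnable under this loss. We derive both the realizable and the agnostic bound from one inequality about products, whose proof takes a few lines. Beyond the inequalities of Markov and Jensen, we use only Sauer's lemma.

The realizable bound improves: one perturbation per distribution suffices, and an additive $1/\varepsilon^2$ term disappears. The agnostic bound needs a correction, because the number of perturbations per distribution must be at least of order $\varepsilon^{-2}\log k$. We prove the bound under this condition and show that it fails without it.

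## 1 Introduction and Related Work

In adversarially robust learning, a classifier is charged for the worst perturbation of each test point. Finite VC-dimension does not guarantee that a proper learner can meet this standard (Montasser et al., 2019). Motivated by randomized smoothing, Ahmadi et al. (2024) studied an adversary that chooses a *distribution* over perturbations from a list of at most $k$. Their learner draws $n$ clean examples, draws $m$ perturbations from each distribution of each example, and minimizes the empirical loss.

Their main result has two parts. Both are stated for a class of VC-dimension $d$ and for $m=\Omega(\varepsilon^{-2}\log(1/\varepsilon))$, and both hold with probability $1-\delta$.

- **Realizable.** With $n=O\big(\frac1\varepsilon[d\log\frac{mk}\varepsilon+\log\frac1\delta+\frac1\varepsilon]\big)$, every hypothesis of zero empirical loss has true loss below $\varepsilon$.
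- **Agnostic.** With $n=O\big(\frac1{\varepsilon^2}[d\log\frac{mk}\varepsilon+\log\frac1\delta]\big)$, all empirical losses are within $\varepsilon$ of the true losses.

Their proof first applies Hoeffding's inequality at both layers of sampling, to show that a fresh test set is accurate with constant probability. It then runs a different random-partition argument for each part, and finally solves two implicit inequalities for $n$.

We replace the deviation events by a product that is affine in each loss value. The expectations of this product over a fresh sample and over random swaps can be computed exactly. The fresh sample therefore never has to be accurate, and a single swapping argument serves both parts and both layers.

**Our Contributions.**

- We prove the realizable bound for every $m\ge1$, with $n=O\big(\frac1\varepsilon[d\log\frac k\varepsilon+\log\frac1\delta]\big)$. [Section 2.3, Theorem 1]
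- From the same lemma we prove the agnostic bound with the original $n$. The upper bound on the true loss holds for every $m\ge 1$. The two-sided bound holds for $m\ge16\varepsilon^{-2}\ln k$. [Section 2.4, Theorem 3]
- We show that the dependence on $k$ is necessary. The original two-sided statement is false if the constant in its condition on $m$ is absolute. If that constant may depend on $k$, the statement follows from Theorem 3. [Section 2.4, Proposition 4]

The proof of the main result consists of the two observations in Section 2.2 and Appendices A.1–A.3.

**Further related work.** The fresh sample and the swaps go back to Vapnik and Chervonenkis (1971) and Blumer et al. (1989). Our product is the gambler's wealth from the betting approach to concentration. Jang et al. (2023) use it, together with the estimate $1+a\ge e^{a-a^2}$, for PAC-Bayes bounds with a data-independent prior. Shekhar and Ramdas (2021) bet on differences between paired observations in two-sample testing. Lemma 2 combines this product with the growth function.

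The closest argument we know is that of Portier (2026), who proves relative VC inequalities by symmetrizing inside an expectation. For binary functions with zero empirical error, our computation at $t=1$ reduces to the one in that paper. Nonzero error is treated there separately, through a convexity lemma and a sub-Gaussian estimate. Zhivotovskiy and Hanneke (2016) obtain fast rates by a shifted symmetrization.

Attias et al. (2022) bound the complexity of the robust loss for $k$ perturbation *points*, and our count (3) is the analogue for sampled perturbations. Raman et al. (2022) prove proper learnability for a single perturbation distribution when the inner expectation is known exactly. Separating bias from fluctuation, as we do in the agnostic case, is standard for nested sampling (Hu et al., 2020).

## 2 Distributional Adversarial Loss

### 2.1 Problem Setup

Let $\mathcal D$ be a distribution on $\mathcal X\times\{-1,+1\}$, and let $\mathcal H$ be a class of binary classifiers on $\mathcal X$ with VC-dimension $d<\infty$. Each $x$ has a nonempty set $\mathcal U(x)$ of at most $k$ distributions on $\mathcal X$. The loss of $h$ is

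$$
\mathrm{DR}_{\mathcal D}(h)=\mathbb E_{(x,y)\sim\mathcal D}\Big[\max_{u\in\mathcal U(x)}\Pr_{z\sim u}[h(z)\ne y]\Big].\tag{1}
$$

A proper PAC learner must return, with probability at least $1-\delta$, a member of $\mathcal H$ whose loss is within $\varepsilon$ of $\inf_{h\in\mathcal H}\mathrm{DR}_{\mathcal D}(h)$. The problem is realizable if some $h\in\mathcal H$ has loss zero.

Throughout, $\varepsilon,\delta\in(0,1)$, and asymptotic statements take $\varepsilon,\delta\le1/2$. As usual in VC theory, the suprema that appear are assumed measurable.

### 2.2 Learning Algorithm

A *block* $b$ consists of an example $(x,y)\sim\mathcal D$ together with independent draws $z_{u,j}\sim u$, for $u\in\mathcal U(x)$ and $1\le j\le m$. The training set $S$ consists of $n$ independent blocks $b_1,\dots,b_n$. Define

$$
\ell_h(b)=\max_{u\in\mathcal U(x)}\frac1m\sum_{j=1}^m\mathbf 1[h(z_{u,j})\ne y],\qquad
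\mathrm{DR}_S(h)=\frac1n\sum_{i=1}^n\ell_h(b_i),\qquad
\mu(h)=\mathbb E\,\ell_h(b).
$$

The learner of Ahmadi et al. returns a minimizer $\hat h\in\mathcal H$ of $\mathrm{DR}_S$. We need two observations about blocks.

**Sampling can only raise the expected loss.** Given $(x,y)$, the expectation of a maximum is at least the maximum of the expectations. Hence, for every $m\ge1$,

$$
\mu(h)\ge\mathrm{DR}_{\mathcal D}(h).\tag{2}
$$

**There are few loss vectors.** Sauer's lemma (Sauer, 1972) states that $\mathcal H$ labels any set of at most $M$ points in at most $\sum_{j\le d}\binom Mj$ ways. The values of $\ell_h$ on $2n$ fixed blocks are determined by the values of $h$ on at most $2nmk$ points. So the functions $\ell_h$ produce at most $N=\sum_{j\le d}\binom{2nmk}j$ vectors on these blocks. For $0<s\le1$, the binomial theorem gives $s^dN\le(1+s)^{2nmk}\le e^{2nmks}$. Taking $s=\eta/(2mk)$,

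$$
N\le(2mk/\eta)^d\,e^{\eta n}\qquad\text{for every }0<\eta\le1.\tag{3}
$$

### 2.3 Realizable Distributionally Adversarial PAC Learning

**Theorem 1 (realizable case).** *Let $m\ge1$ be arbitrary, and let*

$$
n\ge\frac4\varepsilon\Big[d\ln\frac{8k}\varepsilon+\ln\frac1\delta\Big].
$$

*With probability at least $1-\delta$, no $h\in\mathcal H$ satisfies both $\mathrm{DR}_S(h)=0$ and $\mathrm{DR}_{\mathcal D}(h)\ge\varepsilon$.*

In a realizable problem $\mathrm{DR}_S(\hat h)=0$ almost surely, so Theorem 1 gives proper learnability.

The proof rests on the next lemma. For a single function, the product in the lemma has mean exactly $1$. The lemma says that taking the supremum over a class costs at most the number of its behaviors on $2n$ points.

**Lemma 2 (product inequality).** *Let $X_1,\dots,X_n$ be i.i.d. Let $\mathcal F$ be a class of $[0,1]$-valued functions that produces at most $N$ vectors of values on any $2n$ points, and write $\mu_f=\mathbb Ef(X_1)$. For every $t\in[-1,1]$,*

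$$
\mathbb E\,\sup_{f\in\mathcal F}\ \prod_{i=1}^n\big(1+t(\mu_f-f(X_i))\big)\le N.
$$

At $t=1$, a hypothesis with zero empirical loss and true loss at least $\varepsilon$ makes the product at least $(1+\varepsilon)^n$. Markov's inequality then yields Theorem 1.

### 2.4 Agnostic Distributionally Adversarial PAC Learning

Here we use Lemma 2 with small $|t|$, once for each layer of sampling. Applied to the $n$ blocks, it shows that $\mathrm{DR}_S$ is uniformly close to $\mu$. Applied to the $m$ draws inside one block, it shows that $\mu$ is close to $\mathrm{DR}_{\mathcal D}$. The second step compares two deterministic quantities, so it can be carried out for one $h$ at a time.

**Theorem 3 (agnostic case).** *Let $m\ge1$ be arbitrary, and let*

$$
n\ge\frac{32}{\varepsilon^2}\Big[d\ln\frac{64mk}{\varepsilon^2}+\ln\frac2\delta\Big].
$$

*With probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*

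$$
-\frac\varepsilon2\ \le\ \mathrm{DR}_S(h)-\mathrm{DR}_{\mathcal D}(h)\ \le\ \frac{3\varepsilon}4+\frac{4\ln k}{\varepsilon m}.\tag{4}
$$

*In particular, if $m\ge16\varepsilon^{-2}\ln k$, then on this event $|\mathrm{DR}_S(h)-\mathrm{DR}_{\mathcal D}(h)|\le\varepsilon$ for all $h\in\mathcal H$.*

Take $m=\max\{1,\lceil16\varepsilon^{-2}\ln k\rceil\}$, discarding any surplus draws. Then (4) gives $\mathrm{DR}_{\mathcal D}(\hat h)\le\inf_h\mathrm{DR}_{\mathcal D}(h)+3\varepsilon/2$. After rescaling $\varepsilon$, this is proper agnostic learning with $n=O\big(\varepsilon^{-2}[d\log(k/\varepsilon)+\log(1/\delta)]\big)$.

**The condition on $m$.** The original condition $m=\Omega(\varepsilon^{-2}\log(1/\varepsilon))$, with a suitable constant, implies ours when $k$ is fixed or polynomial in $1/\varepsilon$. For general $k$ there is a gap in the original argument. In the proof of the fresh-test-set lemma, a Hoeffding bound for one distribution $u$ is applied to the maximum over $\mathcal U(x)$ without a factor of $k$. The next result shows that no other argument can avoid a dependence on $k$.

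**Proposition 4.** *Let $\varepsilon\le1/8$ and $k\ge\varepsilon^{-3}e^{64\varepsilon^2m}$. There exist $\mathcal D$, $\mathcal U$, a class $\mathcal H$ of VC-dimension $1$, and $h\in\mathcal H$ such that, for every $n\ge1$,*

$$
\Pr\big[\mathrm{DR}_S(h)>\mathrm{DR}_{\mathcal D}(h)+\varepsilon\big]\ge15/16.
$$

Thus no $m$ depending only on $\varepsilon$ gives the two-sided bound for all $k$. Moreover, in the original range $m\ge\varepsilon^{-2}\ln(1/\varepsilon)$, the condition on $k$ in Proposition 4 holds whenever $m\le\frac1{67}\varepsilon^{-2}\ln k$. In that range, the requirement on $m$ in Theorem 3 is therefore optimal up to a constant factor.

### 2.5 Extension to an arbitrary number of distributions

Ahmadi et al. also allow $\mathcal U(x)$ to be infinite, with a supremum in (1). The blocks and $\mathrm{DR}_S$ are then formed from a set $\mathcal R(x)$ of at most $k$ representative distributions. They consider two models.

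- **Model I.** $\mathcal R(x)\subseteq\mathcal U(x)$, and each $u\in\mathcal U(x)$ is within total variation distance $\varepsilon'$ of a representative.
- **Model II.** The density of each $u\in\mathcal U(x)$ is at most the pointwise maximum of the densities of the representatives.

**Corollary 5.** *Each of the following holds with probability at least $1-\delta$, simultaneously for all $h\in\mathcal H$.*

1. *For $n$ as in Theorem 1, $\mathrm{DR}_S(h)=0$ implies $\mathrm{DR}_{\mathcal D}(h)<\varepsilon+\varepsilon'$ in Model I, and $\mathrm{DR}_{\mathcal D}(h)<k\varepsilon$ in Model II.*
2. *For $n$ as in Theorem 3 and $m\ge16\varepsilon^{-2}\ln k$, we have $|\mathrm{DR}_S(h)-\mathrm{DR}_{\mathcal D}(h)|\le\varepsilon+\varepsilon'$ in Model I.*

Their application to randomized smoothing is Model I with $k=1$. It is unaffected by Proposition 4, and one Gaussian draw per clean example suffices for it.

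**Conclusion.** Both sample complexity bounds follow from one product inequality, used at $t=1$ and at $t=\pm\varepsilon/4$. The proof also isolates the role of $m$. Additional perturbations are needed only to keep the empirical loss from overestimating the true loss.

## A Missing Proofs

### A.1 Proof of Lemma 2

Let $X'_1,\dots,X'_n$ be an independent copy of the sample, and put

$$
V=\big\{(f(X'_i)-f(X_i))_{i\le n}: f\in\mathcal F\big\}\subseteq[-1,1]^n.
$$

Then $|V|\le N$. Since the $X'_i$ are independent, every $f\in\mathcal F$ satisfies

$$
\prod_i\big(1+t(\mu_f-f(X_i))\big)=\mathbb E_{X'}\prod_i\big(1+t(f(X'_i)-f(X_i))\big)\le\mathbb E_{X'}\max_{v\in V}\prod_i(1+tv_i).
$$

It remains to bound $\mathbb E\max_{v\in V}\prod_i(1+tv_i)$. Swapping $X_i$ with $X'_i$ preserves the joint distribution and negates the $i$th coordinate of every $v\in V$. So this expectation is unchanged if we replace each $v_i$ by $\sigma_iv_i$, where the $\sigma_i$ are independent uniform signs. All factors are nonnegative, so for any fixed $V$,

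$$
\mathbb E_\sigma\max_{v\in V}\prod_i(1+t\sigma_iv_i)\le\sum_{v\in V}\prod_i\mathbb E_{\sigma_i}(1+t\sigma_iv_i)=|V|\le N.\qquad\blacksquare
$$

### A.2 Proof of Theorem 1

Zero empirical loss is preserved if we keep only the first draw from each distribution, so we may assume $m=1$. Apply Lemma 2 with $t=1$ to the blocks and the functions $\ell_h$. If $\mathrm{DR}_S(h)=0$ and $\mathrm{DR}_{\mathcal D}(h)\ge\varepsilon$, then by (2) the product for $h$ is

$$
(1+\mu(h))^n\ge(1+\varepsilon)^n\ge e^{\varepsilon n/2}.
$$

By Markov's inequality and (3) with $\eta=\varepsilon/4$, such an $h$ exists with probability at most

$$
Ne^{-\varepsilon n/2}\le(8k/\varepsilon)^de^{-\varepsilon n/4}\le\delta.\qquad\blacksquare
$$

### A.3 Proof of Theorem 3

For $|a|\le1/2$ we have $1+a\ge e^{a-a^2}$. Indeed, $\ln(1+a)-a+a^2$ vanishes at $0$ and has derivative $a(1+2a)/(1+a)$. Writing $\bar f=\frac1n\sum_if(X_i)$, Lemma 2 therefore gives

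$$
\mathbb E\,\sup_{f\in\mathcal F}e^{nt(\mu_f-\bar f)}\le Ne^{nt^2}\qquad\text{for }|t|\le1/2.\tag{5}
$$

*Across blocks.* Apply (5) to the functions $\ell_h$, with $t=\varepsilon/4$ and with $t=-\varepsilon/4$. By Markov's inequality and (3) with $\eta=\varepsilon^2/32$,

$$
\Pr\Big[\exists h:|\mathrm{DR}_S(h)-\mu(h)|>\frac\varepsilon2\Big]\le2Ne^{n\varepsilon^2/16-n\varepsilon^2/8}\le2\Big(\frac{64mk}{\varepsilon^2}\Big)^de^{-n\varepsilon^2/32}\le\delta.\tag{6}
$$

*Within a block.* Fix $h$ and condition on $(x,y)$. The $m$ tuples $X_j=(z_{u,j})_{u\in\mathcal U(x)}$ are i.i.d. Consider the at most $k$ functions $f_u(X_j)=\mathbf 1[h(z_{u,j})\ne y]$, and let $\Delta=\max_u(\bar f_u-\mu_{f_u})$. Jensen's inequality and (5), with sample size $m$ and $t=-\varepsilon/4$, give

$$
e^{m\varepsilon\,\mathbb E[\Delta]/4}\le\mathbb E\,e^{m\varepsilon\Delta/4}\le k\,e^{m\varepsilon^2/16},
\qquad\text{so}\qquad
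\mathbb E[\Delta]\le\frac\varepsilon4+\frac{4\ln k}{\varepsilon m}.
$$

Now $\ell_h(b)=\max_u\bar f_u\le\max_u\mu_{f_u}+\Delta$. Taking expectations, also over $(x,y)$, and recalling (2), we obtain

$$
0\le\mu(h)-\mathrm{DR}_{\mathcal D}(h)\le\frac\varepsilon4+\frac{4\ln k}{\varepsilon m}.\tag{7}
$$

Together, (6) and (7) give (4). $\blacksquare$

### A.4 Proof of Proposition 4

Let $\mathcal X=\{\pm1,\dots,\pm k\}$, $h=\operatorname{sign}$ and $\mathcal H=\{h,-h\}$, and let $\mathcal D$ be arbitrary. For every $x$, let $\mathcal U(x)$ consist of the uniform distributions on the $k$ pairs $\{r,-r\}$. The errors of $h$ on the sampled perturbations are independent fair bits, and $\mathrm{DR}_{\mathcal D}(h)=1/2$.

Let $A\subseteq\{0,1\}^m$ be the set of strings with average at least $\frac12+2\varepsilon$, and let $P$ be the uniform distribution on $\{0,1\}^m$. We bound $P(A)$ from below by a standard change of measure. Let $Q$ be the law of $m$ independent bits of mean $\frac12+4\varepsilon$. The average of any string is at most $\frac12+2\varepsilon+\frac12\mathbf 1_A$, so taking expectations under $Q$ gives $Q(A)\ge4\varepsilon$. By Cauchy–Schwarz,

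$$
16\varepsilon^2\le Q(A)^2\le P(A)\sum_w\frac{Q(w)^2}{P(w)}=P(A)(1+64\varepsilon^2)^m\le P(A)\,e^{64\varepsilon^2m}.
$$

Hence $kP(A)\ge16/\varepsilon$, and

$$
\Pr\big[\ell_h(b)<\tfrac12+2\varepsilon\big]=(1-P(A))^k\le e^{-16/\varepsilon}\le\varepsilon/16.
$$

By Markov's inequality, with probability at least $15/16$ fewer than $\varepsilon n$ blocks have $\ell_h(b_i)<\frac12+2\varepsilon$. In that case $\mathrm{DR}_S(h)>(1-\varepsilon)(\frac12+2\varepsilon)\ge\frac12+\varepsilon$. $\blacksquare$

### A.5 Proof of Corollary 5

Let $\mathrm{DR}^{\mathcal R}_{\mathcal D}$ be the loss (1) with $\mathcal R$ in place of $\mathcal U$. In Model I, the inclusion $\mathcal R(x)\subseteq\mathcal U(x)$ and the definition of total variation distance give

$$
\mathrm{DR}^{\mathcal R}_{\mathcal D}\le\mathrm{DR}_{\mathcal D}\le\mathrm{DR}^{\mathcal R}_{\mathcal D}+\varepsilon'.
$$

In Model II, every event $E$ and every $u\in\mathcal U(x)$ satisfy $u(E)\le\sum_{r\in\mathcal R(x)}r(E)$, so $\mathrm{DR}_{\mathcal D}\le k\,\mathrm{DR}^{\mathcal R}_{\mathcal D}$. Both claims now follow by applying Theorems 1 and 3 to $\mathcal R$. $\blacksquare$
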